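# Optimal Two-Sample Ranking Inferences from Multiway Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations compare the same $n$ items, and we ask whether they rank them in the same way, without requiring their preference scores to agree. We determine how much data this takes. Suppose each item enters about $d$ comparisons per sample on a fixed, well-connected hypergraph, and $s$ items change position with score margin $\varepsilon$. For $d$ ranging from polylogarithmic to nearly quadratic in $n$, the smallest detectable margin is of order $\log(en/s)/\sqrt{d\log n}$, both for the full ranking and for the top-$K$ set. Thus, unlike in classical signal detection, changing $n^{0.99}$ items is no easier to detect than changing one. When a constant fraction changes, however, margins far below the standard error of any score become detectable, with a factor $\log^2n$ fewer comparisons than the existing top-$K$ test needs. Our test recovers the unlabeled cloud of score pairs from a spectral pilot estimator, and it also gives a confidence bound for the size of the change. Finally, we solve the design problem for the full ranking up to logarithmic factors. The best online design uses $n/(s\varepsilon^2)$ comparisons, and the best offline design uses $\sqrt{\min(s,1/\varepsilon)}$ times as many.

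## 1 Introduction

Rankings are often produced in order to be compared. A retailer asks whether two groups of customers order its products alike. A scientific community asks whether its leading journals have changed over a decade. An evaluator of language models asks whether experts and ordinary users agree on the best $K$ systems.

The data behind such rankings are usually choices. In the Luce model, item $i$ has a score $\theta_i$ and is chosen from a set $A$ with probability $e^{\theta_i}/\sum_{j\in A}e^{\theta_j}$. Pairwise choices give the Bradley-Terry-Luce (BTL) model, and successive choices give the Plackett-Luce (PL) model. With a second population whose scores are $\eta$, the question is whether $\theta$ and $\eta$ induce the same order. This null hypothesis is much larger than $\theta=\eta$: it is a union of $n!$ cones, each of full dimension. We first review what is known.

### 1.1 Related literature

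Negahban et al. (2017) and Maystre and Grossglauser (2015) developed spectral estimators of the scores, and Chen et al. (2019) proved entrywise optimality on Erdős-Rényi graphs. Gao et al. (2023), Liu et al. (2023) and Fan et al. (2025) obtained limiting distributions and one-sample inference for ranks; see also Mogstad et al. (2024). General fixed graphs are treated by Han and Xu (2025), Han et al. (2026) and Yang and Ma (2026).

Two-sample ranking inference in this model was introduced by Fan, Lou, Wang and Yu (2026), whose paper is our starting point. Their tests intersect confidence sets built separately from the two samples. These tests are valid, but their power was examined only by simulation. The same paper leaves open how comparisons should be designed, offline or online. Rastogi et al. (2022) give a minimax theory for testing whether two comparison *distributions* are equal. That hypothesis can fail while the ranking stays the same.

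Our methods have roots in functional estimation. Moment matching between priors goes back to Lepski et al. (1999) and Cai and Low (2011). Valiant and Valiant (2011), Tian et al. (2017) and Vinayak et al. (2019) showed that a population of parameters can be learned more accurately than its members. The closest work technically is Carpentier and Verzelen (2019) on sparsity testing in the Gaussian sequence model. One of their regimes has a rate of the same form as ours, and our kernel modifies their truncated Gaussian Fourier kernel. These works rely on an exactly known sampling law for each coordinate, which comparison data lack because the opponents' scores are unknown. Diel et al. (2020) and Jadbabaie et al. (2020) estimate the distribution of random scores in one population, under round-robin and random designs.

### 1.2 Motivations and Contributions

#### 1.2.1 The detection boundary

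**Example 1.1.** Let half of the items have $(\theta_i,\eta_i)=(w,-w)$ and the rest $(-w,w)$, and let $K=n/2$. The two top-$K$ sets are disjoint. The test of Fan et al. (2026, Section 3.5) rejects when two screening sets share fewer than $K$ items. An item is screened out only if $K$ estimated scores exceed its own by a simultaneous critical value, which has order $r=\sqrt{\log n/d}$. If $w=o(r)$, all but $o(n)$ estimates are within $o(r)$ of zero. Almost all items then stay in both sets, and the test does not reject.

One might expect a large gain from pooling evidence across items. In a Gaussian model with noise level $d^{-1/2}$, a shift of $s\ge\sqrt n$ coordinates by $\varepsilon$ is detectable once $s\varepsilon^2\gg\sqrt n/d$ (Baraud, 2002). Rankings behave differently. We prove that the minimax margin is

$$
\varepsilon^*\asymp\frac{\log(en/s)}{\sqrt{d\log n}}. \tag{1.1}
$$

There is no transition at $s=\sqrt n$. For $s\le n^{1-c}$, no test improves on the order $r$, which simultaneous confidence bands can attain. For $s\asymp n$, the margin falls to $1/\sqrt{d\log n}$, a vanishing fraction of one standard error. Our procedure attains (1.1) without knowing $s$, and it certifies that at least $s/4$ items have changed.

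#### 1.2.2 Sampling designs: offline vs online

The lower bound in (1.1) covers every design with at most $d$ comparisons per item, even an adaptive one. If only the total budget is constrained, much larger savings are possible. The total numbers of comparisons needed to detect a change in the full ranking are as follows. The last two rows hold up to logarithmic factors.

| Design | General $s$ | $s\asymp n\ge1/\varepsilon$ |
|---|---|---|
| Equal budget per item | $n\log^2(en/s)/(\varepsilon^2\log n)$ | $n/(\varepsilon^2\log n)$ |
| Best offline | $n\sqrt{\min(s,1/\varepsilon)}/(s\varepsilon^2)$ | $\varepsilon^{-5/2}$ |
| Best online | $n/(s\varepsilon^2)$ | $\varepsilon^{-2}$ |

This answers the design question of Fan et al. (2026) for this testing problem.

#### 1.2.3 Theoretical contributions

Deconvolution at resolution $1/\sqrt{d\log n}$ amplifies additive errors by a power of $n$. A normal approximation to the spectral estimator is therefore too crude when $d$ is polylogarithmic. We instead estimate $e^{\mathrm i\omega\theta_i}$ with a *multiplicative* bias that is analytic in $\omega$. We show that such a bias, even of constant size, leaves the deconvolution kernel localized and almost nonnegative.

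For the lower bounds, we interleave two families of items so that their scores move in opposite directions while the entire ranking is preserved. We then introduce reversals at frequencies that the choice likelihood cannot resolve.

### 1.3 Roadmap and notations

Section 2 gives the model and hypotheses, Section 3 the procedure, and Section 4 the theorems. Section 5 concludes. Proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$, and $\theta_{(K)}$ for the $K$th largest entry of $\theta$. The vectors $\mathbf e_i$ form the standard basis, $\mathbf 1_A$ is the indicator of $A$, and $\delta_v$ is the unit mass at $v$. Distances in the plane use the maximum norm, and $\|\cdot\|$ is the spectral norm. Positive constants $c,C$ may change from line to line.

## 2 Multiway Comparison Model and Ranking Changes

### 2.1 Discrete choice model and spectral ranking

The first sample consists of fixed choice sets $A_l\subseteq[n]$ and independent winners $c_l\in A_l$, with

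$$
\mathbb P(c_l=i)=p_{il}:=e^{\theta_i}\Big/\sum_{j\in A_l}e^{\theta_j}.
$$

The second sample is independent of the first. It has scores $\eta$ and its own choice sets. The model and all hypotheses below are invariant under separate shifts of $\theta$ and $\eta$. When analyzing estimators, we center both vectors.

Consider the Markov chain that moves from $j$ to $i\ne j$ at a rate equal to the number of comparisons that contain $j$ and are won by $i$. The *spectral estimator* is the centered logarithm of its stationary distribution. We set it to zero if that distribution is not unique and positive.

### 2.2 Measuring the change of a ranking

Represent item $i$ by the point $x_i=(\theta_i,\eta_i)$, and call $x=(x_i)_{i\le n}$ a *configuration*. A set of items is *concordant* if $(\theta_i-\theta_j)(\eta_i-\eta_j)\ge0$ for all its pairs. We use two distances between the rankings.

- The *Ulam distance* $U(x)$ is the least number of items whose removal leaves a concordant set.
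- The *top-$K$ turnover* $D_K(x)$ is the minimum of $|S\setminus S'|$ over top-$K$ sets $S$ of $\theta$ and $S'$ of $\eta$. The minimum only serves to break ties.

Thus $U=0$ means that a common ranking exists, and it implies $D_K=0$ for all $K$. Reversals between nearly tied items cannot be detected, so for $D\in\{U,D_K\}$ we define the change *with margin $\varepsilon$* as

$$
D^\varepsilon(x)=\min\{D(x'):\|x'-x\|_\infty\le\varepsilon\}.
$$

We test

$$
H_0:D(x)=0\qquad\text{versus}\qquad H_1:D^\varepsilon(x)\ge s. \tag{2.1}
$$

The *risk* of a test is the sum of its worst-case Type I and Type II errors. The *minimax margin* $\varepsilon^*$ is the infimum of those $\varepsilon$ for which some test has risk at most $1/3$.

The *margin* of an ordered pair $(i,j)$ is $\min(\theta_i-\theta_j,\eta_j-\eta_i)$. Two configurations of equal size are *$(\rho,t)$-close* if, after relabeling one of them, all but at most $t$ corresponding points are within distance $\rho$.

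**Lemma 2.1.** (a) If $x$ and $x'$ are $(\rho,t)$-close, then $D^{\varepsilon+\rho}(x')\le D^\varepsilon(x)+2t$ for all $\varepsilon\ge0$.

(b) If $k$ is the largest number of disjoint pairs with margin greater than $2\varepsilon$, then $k\le U^\varepsilon(x)\le2k$.

By part (a), it suffices to learn the configuration without its labels.

## 3 Ranking Inference Methodology

Let $d$ bound the number of comparisons of any item in either sample. The procedure uses an exponent $\gamma\in(0,1)$ and a small constant $\tau>0$. Put

$$
r=\sqrt{\log n/d},\qquad T=\tau\sqrt{d\log n},\qquad R=r/\tau,\qquad \rho_L=L/T,
$$

where $L$ ranges over the integers in $[1,\log n]$. Note that $RT=\log n$ and $\rho_L\le R$.

### 3.1 A signed histogram for each item

Split each sample in two by independent fair coins. The spectral estimators from the first halves form the *pilot* $\tilde x=(\tilde\theta,\tilde\eta)$. Below, $l\ni i$ ranges over the second-half comparisons of the first sample that contain $i$. Let $q_{il}$ be $p_{il}$ evaluated at $\tilde\theta$, let $v_i=\sum_{l\ni i}q_{il}(1-q_{il})$, and define

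$$
Z_i(\omega)=e^{\mathrm i\omega\tilde\theta_i}\prod_{l\ni i}\Big\{1+\mathrm i\omega\,\frac{1(c_l=i)-q_{il}}{v_i}\Big\}.
$$

Products of this type appear in the martingale central limit theorem of McLeish (1974). Given the pilot, the factors are independent, so taking expectations replaces $1(c_l=i)$ by $p_{il}$. Since $\tilde\theta_i+\sum_{l\ni i}(p_{il}-q_{il})/v_i$ is a noiseless Newton step, the mean of $Z_i(\omega)$ is close to $e^{\mathrm i\omega\theta_i}$.

Let $W_i^\theta$ be the set of points of $T^{-1}\mathbb Z$ within $2R$ of $\tilde\theta_i$. For $z\in W_i^\theta$, define the real number

$$
H_i^\theta(z)=\frac1{2\pi}\int_{-1}^1(1-\omega^2)e^{-L\omega^2}e^{-\mathrm iT\omega z}Z_i(T\omega)\,d\omega. \tag{3.1}
$$

Then adjust the value at the grid point nearest $\tilde\theta_i$ so that the values sum to one. Define $W_i^\eta$ and $H_i^\eta$ in the same way from the second sample.

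### 3.2 Recovering the unlabeled configuration

Using only the pilot, choose a set of items $\mathcal I$ and a closed rectangle $B_1\times B_2$, possibly the whole plane. Let $\Pi$ be the coordinatewise projection onto the rectangle, acting on measures by push-forward. Set

$$
\hat\mu_L=\sum_{i\in\mathcal I}\Pi(H_i^\theta\otimes H_i^\eta),\qquad 
\mathcal Z=\bigcup_{i\in\mathcal I}\Pi(W_i^\theta\times W_i^\eta).
$$

Let $\hat\nu_L$ be a nonnegative integer-valued measure on $\mathcal Z$, of mass $|\mathcal I|$, that is closest to $\hat\mu_L$ in $\ell_1$. Listing its atoms with multiplicity gives a configuration $\hat x^L$.

Call $i\in\mathcal I$ *active* if $\tilde\theta_i$ is within $2R$ of $B_1$ or $\tilde\eta_i$ is within $2R$ of $B_2$. With $a$ the number of active items, we allow for

$$
t_L=\tau^{-1}ae^{-L/4}+n^{\gamma/20}\sqrt{a|\mathcal Z|}+|\mathcal Z| \tag{3.2}
$$

misplaced points. The three terms account for bias, noise and rounding.

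### 3.3 Two-sample confidence bounds and tests

Define

$$
\hat D=\max\Big\{D^R(\tilde x),\ \max_L\big[D^{\rho_L}(\hat x^L)-2t_L\big]\Big\}, \tag{3.3}
$$

and reject $H_0$ when $\hat D>0$. The first term inverts a simultaneous confidence band. The second uses the finer unlabeled estimates.

**Example 3.1 (Testing full rankings).** For $D=U$, take the rectangle to be $\mathbb R^2$. Let $\mathcal I$ be a largest set of items whose pilot points can be made concordant by moving each at most $R$. Then $|\mathcal I|=n-U^R(\tilde x)$.

**Example 3.2 (Testing top-$K$ sets).** For $D=D_K$, take $\mathcal I=[n]$. Let $B_1$ and $B_2$ be the intervals of radius $6R$ around $\tilde\theta_{(K)}$ and $\tilde\eta_{(K)}$.

## 4 Theoretical Justifications

**Assumption 4.1.** The ranges of $\theta$ and $\eta$ are at most $\kappa$, and $2\le|A_l|\le M$, for constants $\kappa>0$ and $M$.

**Assumption 4.2.** In each sample, every item belongs to at most $d$ choice sets and every pair to at most $n^\ddagger$. The second smallest eigenvalue of

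$$
\mathcal L=\sum_l\sum_{\{i,j\}\subseteq A_l}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top
$$

is at least $\lambda d$ for a constant $\lambda>0$. Moreover, $\log^5n+n^\ddagger\log^2n=o(d)$.

For two samples of comparable size, these assumptions are weaker than the fixed-graph conditions of Fan et al. (2026), who require $n^\ddagger\sqrt{n\log n}=o(d)$. A choice set may be compared only once. Below, $\tau$ is a sufficiently small constant depending on $(\kappa,M,\lambda,\gamma)$, and all $o(1)$ terms are uniform over the scores.

### 4.1 Validity and power with fixed comparisons

**Theorem 4.1.** Under Assumptions 4.1 and 4.2, with probability $1-o(1)$, we have $\|\tilde x-x\|_\infty\le R$, and $\hat x^L$ is $(\rho_L,t_L)$-close to $(\Pi x_i)_{i\in\mathcal I}$ for every $L$.

For instance, let $d\le n^{1-\gamma}$, and use all items with no projection. Then $|\mathcal Z|=O(T^2)$, so a large constant $L$ gives $t_L\le n/100$. Up to relabeling, 99% of the points are recovered to within $O(1/\sqrt{d\log n})$.

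For the top-$K$ problem, what matters is the number of items near the cutoff:

$$
m_K(x)=\#\Big\{i:\min\big(|\theta_i-\theta_{(K)}|,\,|\eta_i-\eta_{(K)}|\big)\le\log n/\sqrt d\Big\}.
$$

We treat two problems.

- **(F)** $D=U$, $m=n$, and $d\le n^{2-\gamma}$.
- **(K)** $D=D_K$, $n^\gamma\le m\le n$, and $H_1$ is restricted to $m_K(x)\le m$. Taking $m=n$ imposes no restriction.

**Theorem 4.2.** Under Assumptions 4.1 and 4.2, there is a constant $C$ such that the following hold with probability $1-o(1)$.

(a) $D^{2R}(x)\le\hat D\le D(x)$.

(b) In (F) and (K), for every $1\le s\le m$ and

$$
\varepsilon\ge C\,\frac{\log(em/s)}{\sqrt{d\log n}},
$$

if $x$ satisfies $H_1$, then $\hat D\ge s/4$.

The procedure does not use $s$, $\varepsilon$ or $m$. Part (a) needs no separation between scores and no upper bound on $d$.

### 4.2 Lower bound and the minimax margin

A *sequential design* chooses each choice set, and the population asked, using past outcomes and external randomness.

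**Theorem 4.3.** For every $\alpha\in(0,1)$ there is $c=c(\alpha,\kappa)>0$ with the following property. Suppose that

$$
m\le n,\quad 1\le s\le cm,\quad 2s-1\le K\le n/2,\quad d\ge c^{-1}\log m,\quad 0<\varepsilon\le c\,\frac{\log(em/s)}{\sqrt{d\log m}}.
$$

Let $\mathcal X$ consist of the configurations with $U^\varepsilon\ge s$ and $D_K^\varepsilon\ge s$ in which all but at most $m$ items satisfy $|\theta_i-\theta_{(K)}|\ge\kappa/4$ and $|\eta_i-\eta_{(K)}|\ge\kappa/4$. For every sequential design that compares each item at most $d$ times per sample, and every test,

$$
\sup_{U(x)=0}\mathbb P_x(\text{reject})+\sup_{x\in\mathcal X}\mathbb P_x(\text{accept})\ge1-\alpha.
$$

Both suprema are over scores with range at most $\kappa$.

So a changed top-$K$ set cannot be distinguished even from an entirely unchanged ranking. Under Assumption 4.2, members of $\mathcal X$ have $m_K\le m$ for large $n$. Combining Theorems 4.2 and 4.3 gives our main conclusion.

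**Corollary 4.1.** Let Assumptions 4.1 and 4.2 hold, and let $1\le s\le cm$ for a small constant $c$. In (F), and in (K) with $2s-1\le K\le n/2$,

$$
\varepsilon^*\asymp\frac{\log(em/s)}{\sqrt{d\log n}}.
$$

**Remark 4.1.** The lower bound does not depend on allowing ties. The configurations in its proof can be approximated by tie-free ones satisfying the same hypothesis in (2.1), and rejection probabilities are continuous in $x$. It also covers full PL rankings, since a ranking of $M$ items is a sequence of $M-1$ adaptively chosen comparisons.

### 4.3 Optimal offline and online designs

We now drop Assumption 4.2 and constrain only the total number of comparisons. Let $N_{\rm on}$ be the smallest budget with which some sequential design tests $U=0$ against $U^\varepsilon\ge s$ with risk at most $1/3$. Let $N_{\rm off}$ be the same quantity for designs chosen, possibly at random, before any outcome is seen.

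**Theorem 4.4.** Under Assumption 4.1, there are constants $c,C$, depending only on $(\kappa,M)$, such that the following holds for $1\le s\le cn$ and $0<\varepsilon\le c$. With $\ell=\log(n/\varepsilon)$ and $G=\min(s,1/\varepsilon)$,

$$
c\,\frac n{s\varepsilon^2}\le N_{\rm on}\le C\ell^3\frac n{s\varepsilon^2},
\qquad
\frac c{\ell^{3/2}}\,\frac{n\sqrt G}{s\varepsilon^2}\le N_{\rm off}\le C\ell\,\frac{n\sqrt G}{s\varepsilon^2}.
$$

The gap arises because a small reversal involves two nearby items, both of which must be measured precisely. An offline design finds such a pair only by a birthday coincidence. An online design can first locate neighbors with cheap measurements.

## 5 Conclusion and Discussion

We have determined the minimax margin for two-sample testing of full rankings and top-$K$ sets on general well-connected hypergraphs. We have also found the cost of the best offline and online designs for the full ranking.

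Some questions remain. For the full ranking with $d\ge n^{2-o(1)}$ and $s=n^{1-o(1)}$, our bounds on the margin differ by a factor of up to $\log n$. The logarithms in Theorem 4.4 are not optimized. The tuning constant $\tau$ depends on a bound for the dynamic range, and our constants are conservative, so practical use at moderate $n$ would require calibration. We have not studied this numerically.

## A Proofs for Fixed Graphs (Sections 2.2 and 4.1)

### A.1 Proof of Lemma 2.1

(a) Both distances are invariant under relabeling. Moving one point changes $U$ by at most one. It changes $D_K$ by at most two, because removing an item from a ranking and reinserting it replaces at most one member of the top-$K$ set. Now take a minimizer for $D^\varepsilon(x)$ and replace its unmatched points by those of $x'$. The result is within $\varepsilon+\rho$ of the relabeled $x'$.

(b) A pair with margin above $2\varepsilon$ stays discordant after perturbation, so $U^\varepsilon\ge k$.

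For the other bound, remove a largest family of such pairs. No remaining pair has margin above $2\varepsilon$. Among the remaining items, let $i$ maximize $\theta$ and $j$ maximize $\eta$. One of them is within $2\varepsilon$ of the maximum in both coordinates. Place it first and repeat.

In the resulting order, no later item exceeds an earlier one by more than $2\varepsilon$ in either coordinate. Put $\theta_i'=\max\{\theta_j:j\text{ at or after }i\}-\varepsilon$, and define $\eta'$ likewise. Both are nonincreasing along the order and within $\varepsilon$ of the original scores. Hence $U^\varepsilon\le2k$. ∎

### A.2 The spectral pilot

We use two inequalities of Tropp (2012, Theorems 1.1 and 1.6), for independent matrices $X_l$ with dimensions at most $n$ and $\|X_l\|\le b$. If they are positive semidefinite and $\sum\mathbb EX_l\succeq\mu I$, then $\sum X_l\succeq\mu I/2$ except with probability $ne^{-\mu/(8b)}$. If they are centered, and both $\|\sum\mathbb EX_lX_l^\top\|$ and $\|\sum\mathbb EX_l^\top X_l\|$ are at most $\sigma^2$, then

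$$
\Big\|\sum X_l\Big\|\le C(\sigma\sqrt{\log n}+b\log n)\quad\text{except with probability }n^{-3}. \tag{A.1}
$$

Apply the first inequality on $\mathbf 1^\perp$. With probability $1-o(1)$, each half-sample has a Laplacian with second eigenvalue at least $\lambda d/4$, and hence minimum degree at least $cd$. We fix such a split and treat the first sample; the second is identical. Constants in Lemmas A.1–A.3 do not depend on $\tau$.

**Lemma A.1.** Fix probability vectors $w_1,\dots,w_n$. With probability $1-o(1)$, the error $\Delta=\tilde\theta-\theta$ satisfies

$$
\|\Delta\|_\infty\le Cr,\qquad |w_i^\top\Delta|\le C(r\|w_i\|_2+r^2\log n)\quad\text{for all }i.
$$

*Proof.* We adapt the leave-one-out method of Chen et al. (2019). Here $l$ ranges over the first half. Put $\pi_i=e^{\theta_i}$ and

$$
\Omega_l=\{\operatorname{diag}(\mathbf 1_{A_l})-\mathbf e_{c_l}\mathbf 1_{A_l}^\top\}\operatorname{diag}(\pi),\qquad \Omega=\sum_l\Omega_l,\qquad \Omega^*=\mathbb E\Omega.
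$$

A distribution $\hat\pi$ is stationary exactly when $\Omega(\hat\pi_i/\pi_i)_{i\le n}=0$. Also $\mathbf 1^\top\Omega_l=0$. The matrix $\mathbb E\Omega_l$ is the Laplacian on $A_l$ with weights $\pi_i\pi_j/\sum_{k\in A_l}\pi_k\asymp1$. So $\Omega^*$ is a Laplacian with second eigenvalue at least $cd$.

Let $E_l=\Omega_l-\mathbb E\Omega_l$, $E=\sum_lE_l$, $E^{[i]}=\sum_{l:i\in A_l}E_l$ and $\Omega^{(i)}=\Omega-E^{[i]}$. Both $E_lE_l^\top$ and $E_l^\top E_l$ are dominated by $C\operatorname{diag}(\mathbf 1_{A_l})$. By (A.1), with probability $1-o(1)$, all of $\|E\|$ and $\|E^{[i]}\|$ are at most $Cdr=o(d)$.

On this event, $\Omega$ and every $\Omega^{(i)}$ are bijections of $\mathbf 1^\perp$ whose inverses have norm at most $C/d$. There are therefore unique $u,u^{(i)}\in\mathbf 1^\perp$ with

$$
\Omega(\mathbf 1+u)=0,\qquad \Omega^{(i)}(\mathbf 1+u^{(i)})=0,
$$

and $\mathbf 1+u$ spans the kernel of $\Omega$. Set $u^{(i)}=0$ whenever $\Omega^{(i)}$ is not a bijection of $\mathbf 1^\perp$. Then $u^{(i)}$ is independent of $E^{[i]}$. Applying (A.1) conditionally to sums of at most $d$ vectors gives, with probability $1-o(1)$,

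$$
\|E^{[i]}\mathbf 1\|_2\le Cdr,\qquad \|E^{[i]}u^{(i)}\|_2\le Cdr\|u^{(i)}\|_\infty\quad\text{for all }i.
$$

Since $\Omega(u-u^{(i)})=-E^{[i]}(\mathbf 1+u^{(i)})$, we get $\|u-u^{(i)}\|_2\le Cr(1+\|u^{(i)}\|_\infty)$. As $r\to0$, this implies $\|u-u^{(i)}\|_2\le Cr(1+\|u\|_\infty)$. Moreover $(Eu)_i=(E^{[i]}u^{(i)})_i+(E^{[i]}(u-u^{(i)}))_i$, so

$$
\|Eu\|_\infty\le Cdr(\|u\|_\infty+r). \tag{A.2}
$$

The pseudoinverse of $\Omega^*$ is $V=\int_0^\infty(e^{-t\Omega^*}-\mathbf 1\mathbf 1^\top/n)\,dt$. Because $e^{-t\Omega^*}$ is stochastic, the integrand has $\ell_\infty$ operator norm at most $\min(2,\sqrt ne^{-cdt})$. Hence $\|V\|_{\infty\to\infty}\le C\log n/d$. Finally,

$$
u=J-VEu,\qquad J=-VE\mathbf 1.
$$

For fixed $w$, the variable $w^\top J$ is a sum of independent centered terms bounded by $C\|(Vw)_{A_l}\|_2$. The squares of these bounds sum to at most $Cd\|Vw\|_2^2\le C\|w\|_2^2/d$. By Hoeffding's inequality, with probability $1-o(1)$, $|w^\top J|\le Cr\|w\|_2$ for all $w\in\{\mathbf e_i,w_i:i\le n\}$.

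Together with (A.2), this gives $\|u\|_\infty\le Cr+Cr\log n\,(\|u\|_\infty+r)$. Since $r\log n\to0$, we obtain $\|u\|_\infty\le Cr$ and $\|u-J\|_\infty\le Cr^2\log n$. So $\hat\pi_i\propto\pi_i(1+u_i)$ is unique and positive, and $\|\Delta-u\|_\infty\le Cr^2$. ∎

From now on, $l$ ranges over the second half. We apply Lemma A.1 with

$$
v_i^*=\sum_{l\ni i}p_{il}(1-p_{il}),\qquad w_{ij}=\frac1{v_i^*}\sum_{l:\,i,j\in A_l}p_{il}p_{jl}\quad(j\ne i),\qquad w_{ii}=0.
$$

Here $v_i^*\asymp d$, so $\|w_i\|_2^2\le\max_jw_{ij}\le Cn^\ddagger/d$. We condition on first halves for which the lemma's conclusion holds in both samples. For small $\tau$, this gives $\|\tilde x-x\|_\infty\le R$.

### A.3 The mean of the signed histogram

**Lemma A.2.** The entire function $h_i(\omega)=e^{-\mathrm iT\omega\theta_i}\mathbb EZ_i(T\omega)$ satisfies $h_i(\omega)=1+o(1)$, uniformly over $i$ and complex $|\omega|\le2$. For real $|\omega|\le1$, we have $|Z_i(T\omega)|\le n^{C\tau^2}$.

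*Proof.* Taylor expansion gives $q_{il}-p_{il}=\sum_{j\in A_l\setminus\{i\}}p_{il}p_{jl}(\Delta_i-\Delta_j)+O(r^2)$ and $v_i=v_i^*(1+O(r))$. Hence

$$
\Delta_i+\frac1{v_i}\sum_{l\ni i}(p_{il}-q_{il})=w_i^\top\Delta+O(r^2).
$$

There are at most $d$ factors in $\mathbb EZ_i(T\omega)$, each equal to $1+O(Tr/d)=1+o(1)$. Expanding their logarithms,

$$
|\log h_i(\omega)|\le CT(|w_i^\top\Delta|+r^2)+\frac{CT^2r^2}d\le C\,\frac{\sqrt{n^\ddagger}\log n+\log^{5/2}n}{\sqrt d}=o(1).
$$

For real $|\omega|\le1$, $|Z_i(T\omega)|\le(1+T^2/v_i^2)^{d/2}\le e^{CT^2/d}$. ∎

**Lemma A.3.** Let $h$ be entire, with $h(0)=1$, $h(-\omega)=\overline{h(\omega)}$ for real $\omega$, and $|h-1|\le1/10$ on $|\omega|\le2$. For $L\ge1$, put

$$
\Psi(z)=\frac1{2\pi}\int_{-1}^1(1-\omega^2)e^{-L\omega^2-\mathrm i\omega z}h(\omega)\,d\omega.
$$

On any translate of $\mathbb Z$, the values of $\Psi$ sum to one. They are within $Ce^{-L/4}$ in $\ell_1$ of a probability vector supported on $|z|\le L$, where $C$ is absolute.

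*Proof.* The function $\Psi$ is real. Take $z\ge0$; negative $z$ is symmetric. Move the contour to $\operatorname{Im}\omega=-y$, adding two vertical segments.

If $z>L$, take $y=1/2$. The horizontal part is at most $Ce^{L/4-z/2}$ in modulus. At $\omega=\pm1-\mathrm iy'$ with $0\le y'\le1/2$, the integrand is at most $Cy'e^{-3L/4-y'z}$ in modulus. Thus

$$
|\Psi(z)|\le Ce^{L/4-z/2}+Ce^{-3L/4}z^{-2},\qquad\text{so}\qquad\sum_{|z|>L}|\Psi(z)|\le Ce^{-L/4}.
$$

If $z\le L$, take $y=z/(2L)$. At $\omega=t-\mathrm iy$, the exponent equals the real number $-Lt^2-z^2/(4L)$. Also $|1-\omega^2|\le9/4$, so

$$
\operatorname{Re}\{(1-\omega^2)h(\omega)\}\ge1-t^2-9/40.
$$

The mean of $t^2$ under the weight $e^{-Lt^2}$ on $[-1,1]$ is at most $1/3$. The horizontal part therefore has positive real part. On the vertical segments, the exponent has real part $-L+Ly'^2-y'z\le-L$. Hence $\Psi(z)\ge-Ce^{-L}$, and the negative mass on $|z|\le L$ is at most $Ce^{-L/4}$.

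The numbers $\Psi(z_0+k)$, $k\in\mathbb Z$, are the Fourier coefficients on $[-\pi,\pi]$ of the continuous function $(1-\omega^2)_+e^{-L\omega^2-\mathrm i\omega z_0}h(\omega)$. They are absolutely summable, so their sum is its value at zero, which is one.

The positive part of $\Psi$ on $|z|\le L$ thus has mass $1+O(e^{-L/4})$. Normalizing it gives the required vector. If that mass is zero, any probability vector on $|z|\le L$ satisfies the bound. ∎

### A.4 Proof of Theorem 4.1

*Bias.* The mean of (3.1) is $\Psi(T(z-\theta_i))$ with $h=h_i$. Lemma A.3 gives a probability vector $P_i^\theta$ on the grid, supported within $\rho_L$ of $\theta_i$ and hence inside $W_i^\theta$. In expectation, the adjustment after (3.1) moves the mass outside $W_i^\theta$ to one point inside it. Therefore $\|\mathbb EH_i^\theta-P_i^\theta\|_1\le Ce^{-L/4}$.

Put $X_i=\Pi(H_i^\theta\otimes H_i^\eta)$, $Q_i=\Pi(P_i^\theta\otimes P_i^\eta)$ and $\nu=\sum_{i\in\mathcal I}Q_i$. Independence of the samples gives $\|\mathbb EX_i-Q_i\|_1\le Ce^{-L/4}$. For an inactive item, $\Pi$ maps the whole window to one point, so $X_i=Q_i$. Thus, for small $\tau$,

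$$
\|\mathbb E\hat\mu_L-\nu\|_1\le\tau^{-1}ae^{-L/4}. \tag{A.3}
$$

*Noise.* Each window has at most $4\log n+1$ points. By Lemma A.2, $\|H_i^\theta\|_1$ and $\|H_i^\eta\|_1$ are at most $n^{\gamma/50}$ for small $\tau$ and large $n$. So $\|X_i\|_2\le n^{\gamma/25}$.

Reveal the second-half outcomes of both samples one at a time. The Doob martingale of $X_i$ moves only at comparisons containing $i$, so at most $M$ of these martingales move at each step. Orthogonality of increments and the Cauchy-Schwarz inequality give

$$
\mathbb E\|\hat\mu_L-\mathbb E\hat\mu_L\|_2^2\le M\sum_{i\in\mathcal I}\mathbb E\|X_i-\mathbb EX_i\|_2^2\le Man^{2\gamma/25}.
$$

By Markov's inequality and a union bound over $L$, with probability $1-o(1)$,

$$
\|\hat\mu_L-\mathbb E\hat\mu_L\|_1\le n^{\gamma/20}\sqrt{a|\mathcal Z|}\quad\text{for all }L. \tag{A.4}
$$

*Matching.* We can round $\nu$ to a nonnegative integer-valued measure of equal mass at $\ell_1$ cost at most $|\mathcal Z|$. By the choice of $\hat\nu_L$, (A.3) and (A.4),

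$$
\|\hat\nu_L-\nu\|_1\le2\|\hat\mu_L-\nu\|_1+|\mathcal Z|\le2t_L.
$$

Send flow $Q_i(z)\min\{1,\hat\nu_L(z)/\nu(z)\}$ from item $i$ to each point $z$ in the support of $Q_i$. These points lie within $\rho_L$ of $\Pi x_i$. The flow respects the integer capacities $1$ at each item and $\hat\nu_L(z)$ at each point. Its value is

$$
\sum_z\min\{\nu(z),\hat\nu_L(z)\}\ge|\mathcal I|-t_L.
$$

Integrality of maximum flows gives the required matching. ∎

### A.5 Proof of Theorem 4.2

Work on the event of Theorem 4.1.

(a) The pilot bound gives $D^{2R}(x)\le D^R(\tilde x)\le D(x)$. By Lemma 2.1(a),

$$
D^{\rho_L}(\hat x^L)-2t_L\le D\big((\Pi x_i)_{i\in\mathcal I}\big).
$$

The right side is at most $D(x)$. Indeed, deleting items cannot increase $U$, and a top-$K$ set remains one after a nondecreasing map of the scores.

(b) If $s\le m^{1-\gamma/8}$, then $\log(em/s)\ge\gamma^2\log n/8$. So $\varepsilon\ge2R$ for large $C$, and part (a) applies. Assume now that $s>m^{1-\gamma/8}$. We first show that $a\le m$ and that the last two terms of (3.2) are $o(s)$.

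In (F), $\mathcal Z$ lies within $3R$ of a concordant set in a bounded square. Partition the plane into squares of side $R$. Those met by a concordant set form a chain in the coordinatewise order, so there are $O(1/R)$ of them. Hence

$$
|\mathcal Z|\le CR^{-1}(RT)^2\le Cn^{1-\gamma/2}\log^2n.
$$

Since $a\le n$, the two terms are $O(n^{1-\gamma/5}\log n)=o(s)$.

In (K), $|\mathcal Z|=O(\log^2n)$. An active item is within $10R$ of the true cutoff in one coordinate, and $10R\le\log n/\sqrt d$ for large $n$. So $a\le m$, and the two terms are $O(m^{11/20}\log^2n)=o(s)$.

Choose $L=\lceil4\log(16m/(\tau s))\rceil$, which is at most $\log n$ for large $n$. Then $t_L\le s/8$, and $2\rho_L\le\varepsilon$ for large $C$. Lemma 2.1(a) gives

$$
\hat D\ge D^{2\rho_L}\big((\Pi x_i)_{i\in\mathcal I}\big)-s/2. \tag{A.5}
$$

In (F), let $k=U^R(\tilde x)=n-|\mathcal I|$. Deleting $k$ items lowers $U^{2\rho_L}$ by at most $k$. Thus $\hat D\ge\max(k,s/2-k)\ge s/4$.

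In (K), it remains to show that $D_K^{2\rho_L}(\Pi x)\ge D_K^{2\rho_L}(x)$. Let $x'$ be within $2\rho_L\le2R$ of $\Pi x$, and put $x''=x+(x'-\Pi x)$. The interval $B_1$ contains $[\theta_{(K)}-5R,\theta_{(K)}+5R]$, so the $K$th largest first coordinate of $x'$ is within $2R$ of $\theta_{(K)}$.

An item with $\theta_i$ above $B_1$ has first coordinate at least $\theta_{(K)}+3R$ in $x'$, and a still larger one in $x''$. The symmetric statement holds below $B_1$. All other first coordinates agree in $x'$ and $x''$. The same applies to the second coordinate.

Hence $x'$ and $x''$ have the same top-$K$ sets, and $D_K(x')=D_K(x'')\ge D_K^{2\rho_L}(x)\ge s$. Now (A.5) gives $\hat D\ge s/2$. ∎

## B Proof of the Lower Bound (Section 4.2)

We condition on any external randomness of the design, and write $\hat F(\omega)=\int F(u)e^{-\mathrm i\omega u}du$.

### B.1 High frequencies are invisible

**Lemma B.1.** Suppose item $i$ enters at most $d$ comparisons per sample. Fix the other scores and a real number $b_0$. Let $P_u(o)$ be the probability of the complete data $o$ when $x_i=(u+b_0,u-b_0)$. Let $g$ be entire with $|g(z)|\le Be^{b|\operatorname{Im}z|}$, and put $F_o(u)=P_u(o)g(u)e^{-du^2/2}$. For $0<y\le1$ and real $\omega$,

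$$
\sum_o|\hat F_o(\omega)|\le B\sqrt{2\pi/d}\,\exp\{dy^2+by-|\omega|y\}.
$$

*Proof.* Even for a sequential design, $P_u(o)$ is a constant times at most $2d$ factors of the form $1/(\beta+e^u)$ or $e^u/(\beta+e^u)$, with $\beta>0$. Multiplying by $e^{\mp\mathrm iy/2}$ and taking real parts shows that

$$
|\beta+e^{u\pm\mathrm iy}|\ge(\beta+e^u)\cos(y/2)\ge(\beta+e^u)e^{-y^2/4}.
$$

So $P_u(o)$ is analytic on the strip $|\operatorname{Im}u|\le1$, and $|P_{u\pm\mathrm iy}(o)|\le P_u(o)e^{dy^2/2}$ for real $u$. Shift the Fourier integral to $\operatorname{Im}u=-y\operatorname{sign}\omega$. The Gaussian contributes another factor $e^{dy^2/2}$. Summing over $o$ and using $\sum_oP_u(o)=1$ proves the claim. ∎

These functions have Gaussian decay and exponentially decaying transforms, so the Poisson summation formula applies to them.

### B.2 Proof of Theorem 4.3

Choose $A>2$ and $\zeta\in(0,1)$ with $2A/(A-2)^2+2A\zeta\le\alpha/2$. The constants $C,C_1,c_1$ below depend only on $(\alpha,\kappa)$. The constant $c$ in the theorem is chosen last.

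**Step 1: interleaving.** Put $w=2\varepsilon$ and $m'=\lfloor m/4\rfloor$. For small $c$, we have $w\le\kappa/56$. For each sign $\xi=\pm1$, take $m'$ items of type $\xi$, with points

$$
w(v+\xi,\,v-\xi),\qquad |wv|\le\kappa/8,
$$

where $v$ will be random. Put $K-2s+1$ further items at $(\kappa/2,\kappa/2)$ and the rest at $(-\kappa/2,-\kappa/2)$.

Two items of the same type are concordant. Items of opposite types are concordant if their values of $v$ differ by at least $2$. Hence $U=0$ whenever every item of type $\xi$ has $v\in V_\xi$, where

$$
V_+=[3,4]+10\mathbb Z,\qquad V_-=[6,7]+10\mathbb Z.
$$

**Step 2: a periodic measure without low frequencies.** Fix a type and an integer $L\ge1$. Let $v_j=v_0+j/(2L)$ for $0\le j\le2L$, with $v_0=3$ for type $+$ and $v_0=6$ for type $-$. Trigonometric Lagrange interpolation at these nodes, evaluated at zero, gives

$$
\sum_j\psi_je^{2\pi\mathrm ikv_j/10}=1\quad(|k|\le L),\qquad 
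\psi_j=\prod_{j'\ne j}\frac{\sin(-\pi v_{j'}/10)}{\sin(\pi(v_j-v_{j'})/10)}. \tag{B.1}
$$

Each denominator has modulus at least $|j-j'|/(10L)$. Therefore

$$
\sum_j|\psi_j|\le\frac{(20L)^{2L}}{(2L)!}\le(10e)^{2L}\le e^{7L}.
$$

The signed measure $\Lambda=\sum_{k\in\mathbb Z}(\delta_{10k}-\sum_j\psi_j\delta_{v_j+10k})$ thus has variation at most $e^{8L}$ per period. Its negative part is supported on $V_\xi$, and its only atom in $(-3,3)$ is at zero.

**Step 3: an asymmetric envelope.** To allow small $K$, we must suppress the mass to the right of zero. For $b>0$, define the entire function

$$
S(v)=\operatorname{sinc}\Big(\tfrac1{10}\sqrt{(v-1)(v+b)}\Big),\qquad\operatorname{sinc}z=\frac{\sin z}z.
$$

It is real on $\mathbb R$. For $v\ge3$ we have $S(v)^2\le150/v^2$, while $S(0)\to\infty$ as $b\to\infty$. Fix $b$ so large that $g=S^2/S(0)^2$ satisfies $g(v)\le\zeta e^{-8}/v^2$ for $v\ge3$. Then $g(0)=1$ and $0\le g(v)\le C/(1+v^2)$ on $\mathbb R$.

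We also have $|g(z)|\le Ce^{|\operatorname{Im}z|/5}$. This follows from $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$ and from $|\operatorname{Im}\sqrt{z^2-t^2}|\le|\operatorname{Im}z|+t$ for $t\ge0$.

Let $\nu$ be the restriction of $g(v)^Le^{-dw^2v^2/2}\Lambda(dv)$ to $|wv|\le\kappa/8$. Summing over periods gives, for some $C_1\ge1$,

$$
\nu(\{0\})=1,\qquad|\nu|((0,\infty))\le\zeta,\qquad|\nu|(\mathbb R)\le\int g^L\,d|\Lambda|\le e^{C_1L}. \tag{B.2}
$$

**Step 4: the priors.** Put $\beta=As/m'$ and $L=\lfloor C_1^{-1}\log(1/\beta)\rfloor$. For small $c$, we have $1\le L\le\log m$ and $L\ge c_1\log(em/s)$. Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and let $v_*=v_0-10\in V_\xi$. By (B.2),

$$
\mu_0=\beta\nu^-+\{1-\beta\nu^-(\mathbb R)\}\delta_{v_*},\qquad
\mu_1=\beta\nu^++\{1-\beta\nu^+(\mathbb R)\}\delta_{v_*}
$$

are probability measures. Under prior $j\in\{0,1\}$, draw each $v$ independently from the measure $\mu_j$ of its type. By Step 1, prior $0$ is supported on $U=0$.

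Under prior $1$, call an item *central* if $v=0$. The number of central items of each type is binomial with mean $As$. The number of items with $v>0$ has mean at most $2A\zeta s$. By the Chebyshev and Markov inequalities, with probability at least $1-\alpha/2$, each type has at least $2s$ central items and fewer than $s$ items have $v>0$.

We claim that $x\in\mathcal X$ on this event. A central item of type $+$ and one of type $-$ form a pair with margin $2w$, so $U^\varepsilon\ge s$. Let $\mathcal P$ consist of the items with $v>0$ and those at $(\kappa/2,\kappa/2)$. Then $K-2s+1\le|\mathcal P|\le K-s$.

After any $\varepsilon$-perturbation, the items with positive first score are exactly $\mathcal P$ and the central items of type $+$. There are more than $K$ of them. The same holds for the second score with type $-$. So the two top-$K$ sets intersect inside $\mathcal P$, and $D_K^\varepsilon\ge s$. Finally, both cutoffs lie in $(0,\kappa/4]$, so every fixed item is at distance at least $\kappa/4$ from them. This proves the claim.

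**Step 5: indistinguishability.** Fix all items but one. Let $F_o(u)=P_u(o)g(u/w)^Le^{-du^2/2}$. Poisson summation and (B.1) give

$$
\int F_o(wv)\,\Lambda(dv)=\frac1{10w}\sum_{|k|>L}\hat F_o\Big(\frac{\pi k}{5w}\Big)\Big(1-\sum_j\psi_je^{2\pi\mathrm ikv_j/10}\Big).
$$

Apply Lemma B.1 with $y=\sqrt{\log m/d}\le1$, and put $t=y/w$. Since $1/(w\sqrt d)\le t$,

$$
\sum_o\Big|\int F_o(wv)\,\Lambda(dv)\Big|\le C^Lmt\sum_{k>L}e^{(L-\pi k)t/5}\le C^Lmt\sum_{k>L}e^{-2kt/5}\le C^Lme^{-2Lt/5}.
$$

The bound on $\varepsilon$ gives $Lt\ge c_1\log m/(2c)$. As $L\le\log m$, the right side is at most $m^{-3}$ for small $c$. The restriction to $|wv|\le\kappa/8$ removes variation at most $e^{C_1L-d\kappa^2/128}\le m^{-3}$. Thus

$$
|\nu(\mathbb R)|\le\sum_o\Big|\int P_{wv}(o)\,\nu(dv)\Big|\le2m^{-3}.
$$

Since $\mu_1-\mu_0=\beta\{\nu-\nu(\mathbb R)\delta_{v_*}\}$, switching one item from $\mu_0$ to $\mu_1$ changes the law of the data by at most $2m^{-3}$ in total variation. This holds for all values of the other scores, and hence after averaging over them.

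Switching the items one at a time shows that the two mixtures are within $2m^{-2}$. This is at most $\alpha/2$ because $m\ge1/c$. Together with Step 4, this proves the theorem. ∎

## C Proofs for Sampling Designs (Section 4.3)

### C.1 Upper bounds in Theorem 4.4

Shift the scores so that $x_1=(0,0)$. To *locate* an item at precision $h\le2\kappa$, compare it with item $1$ in each population $O(\ell/h^2)$ times and take the empirical log-odds.

We use only the $O(\ell)$ precisions of the form $2^j\varepsilon$ or $2^j\varepsilon/5$. Regard all these estimates as drawn in advance and paid for only when consulted. By Hoeffding's inequality, with probability at least $0.99$, all have error at most their precision. We condition on this event, which is independent of the coins used below.

It suffices to bound the expected cost. Stopping at $100$ times that bound adds at most $0.01$ to each error probability. The offline design uses a birthday argument, as in Fischer et al. (2002). The online design spreads effort over dyadic scales, as in Levin's work investment strategy (see Goldreich, 2017).

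Say that $z\in\mathbb R^2$ *splits* $(i,j)$ at scale $\rho$ if

$$
\theta_j+\rho/2\le z_1\le\theta_i-\rho/2,\qquad\eta_i+\rho/2\le z_2\le\eta_j-\rho/2.
$$

Every pair with margin above $2\rho$ is split by a point of $(\rho\mathbb Z)^2\cap[-\kappa,\kappa]^2$.

**Lemma C.1.** Suppose $k$ disjoint pairs are split at scale $\rho$ by points on one line that is horizontal, vertical, or of slope $-1$. Then their items contain two disjoint sets, each of size at least $k/2$, such that every pair from the first set to the second has margin at least $\rho$.

*Proof.* Order the splitting points so that $z_1$ is nondecreasing and $z_2$ is nonincreasing. Take the first items of the pairs at or after the median, and the second items of the pairs at or before it. The median point splits every cross pair. ∎

Under $H_1$, Lemma 2.1(b) supplies $\lceil s/2\rceil$ disjoint pairs with margin above $2\varepsilon$.

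**Offline.** Retain each item independently with probability $p=\min(1,C_2\sqrt G/s)$, and locate the retained items at precision $\varepsilon/5$. Reject if some estimated margin exceeds $2\varepsilon/5$. This never happens under $H_0$, and it always happens if a pair with margin at least $\varepsilon$ is retained. The expected cost is $O(\ell n\sqrt G/(s\varepsilon^2))$.

If $p=1$ we are done. Otherwise, group the pairs by the value of $z_1+z_2$ at their splitting points, at scale $\varepsilon$. There are $O(G)$ nonempty groups, of sizes $s_t$. By Lemma C.1, the probability of retaining no pair with margin at least $\varepsilon$ is at most

$$
\prod_t\big\{1-(1-e^{-ps_t/2})^2\big\}\le\exp\Big\{-c\sum_t\min(ps_t,p^2s_t^2)\Big\}.
$$

Here $\sum_tps_t\ge C_2\sqrt G/2$. If the terms with $ps_t\ge1$ carry half of this sum, the sum in the exponent is at least $C_2/4$. Otherwise, the Cauchy-Schwarz inequality makes it at least $cC_2^2$. A large $C_2$ gives failure probability at most $0.01$.

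**Online.** Consider every scale $\rho=2^j\varepsilon\le\kappa$ with $j\ge0$, every horizontal or vertical line at a level in $\rho\mathbb Z\cap[-\kappa,\kappa]$, and every power of two $k\le n$. For each such triple, independently with probability $\min(1,C_2\ell k/s)$, run the following trial.

1. Retain each item independently with probability $\min(1,C_2/k)$.
2. Locate each retained item at successively halved precisions $h=2^{j'}\varepsilon$, starting in $[\kappa,2\kappa)$ and ending at $\rho$. Drop it as soon as its estimated distance from the line exceeds $4\rho+h$.
3. Locate the survivors at precision $\rho/5$. Reject if some estimated margin exceeds $2\rho/5$.

No trial rejects under $H_0$. An item at distance $z$ from the line reaches precision $h$ in step 2 only if $z\le8h$. It therefore costs $O(\ell/\max(z,\rho)^2)$. The sum of this cost over all lines at scale $\rho$ is $O(\ell/\rho^2)$. The expected total cost is at most

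$$
C\sum_\rho\sum_k\frac{\ell k}s\cdot\frac nk\cdot\frac\ell{\rho^2}\le\frac{C\ell^3n}{s\varepsilon^2}.
$$

Under $H_1$, there is a scale $\rho$ for which at least $cs/\ell$ of the pairs have margin in $(2\rho,4\rho]$, attained in the same coordinate. Say it is the second. Group these pairs by the horizontal line through their splitting points, and let $s_t$ be the group sizes. All items of a group are within $4\rho$ of its line, so they are never dropped in that line's trials.

For each group, consider its trial with $s_t/2<k\le s_t$. The probability that none of these trials is run is at most $\exp\{-C_2\ell\sum_ts_t/(2s)\}\le e^{-cC_2/2}$. If one is run, it retains an item from both sets of Lemma C.1 except with probability at most $2e^{-C_2/2}$, and then it rejects. A large $C_2$ completes the proof. ∎

### C.2 Lower bounds in Theorem 4.4

Put $w=2\varepsilon$, let $N$ be the budget, and let $A$ be a large constant. As before, we condition on the external randomness of the design.

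**Online.** Under the null, take $x=0$. Under the alternative prior, each point independently equals $(w,-w)$ or $(-w,w)$ with probability $As/(2n)$ each, and is zero otherwise. By Chebyshev's inequality and Lemma 2.1(b), $U^\varepsilon\ge s$ with probability at least $0.9$.

The Hessian of the log-sum-exp function is at most the identity. So the Kullback-Leibler divergence of a uniform choice on $A_l$ from a Luce choice with scores $\theta$ is at most $\sum_{i\in A_l}\theta_i^2/2$, and likewise for $\eta$. Convexity and the chain rule give

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb E_x\mathbb P_x)\le\mathbb E_x\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)\le\frac{NMAsw^2}{2n},
$$

because the choice sets generated under $\mathbb P_0$ are independent of $x$. By Pinsker's inequality, risk at most $1/3$ requires $N\ge cn/(s\varepsilon^2)$.

**Offline.** Put

$$
y=4w\log n,\qquad d=\frac{\log n}{y^2}=\frac1{16w^2\log n},\qquad G'=\Big\lfloor\frac{c_2G}{\log n}\Big\rfloor,
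$$

where $c_2$ is small. If $G'=0$, the claim follows from $N_{\rm off}\ge N_{\rm on}$. Otherwise, $15yG'\le\min(\kappa,1)$.

Call an item *heavy* if it enters more than $d$ comparisons in either sample, and *light* otherwise. At most $MN/d$ items are heavy. For $j\in\{0,1\}$, consider the measure

$$
4w\sqrt{d/(2\pi)}\sum_{u\in2wj+4w\mathbb Z}e^{-du^2/2}\delta_u.
$$

For a light item, use Lemma B.1 with $g=1$. By Poisson summation, the integral of $P_u(o)$ against this measure is

$$
\sqrt{d/(2\pi)}\sum_{k\in\mathbb Z}(-1)^{jk}\hat F_o\big(\pi k/(2w)\big).
$$

The term $k=0$ is a probability distribution in $o$ that does not depend on $j$. The other terms have total $\ell_1$ norm at most $\sum_{k\ne0}n^{1-2\pi|k|}=O(n^{-5})$. The mass on $|u|>4y$ is $O(e^{-4dy^2})=O(n^{-4})$.

Restrict the two measures to $|u|\le4y$ and normalize them, obtaining $\Gamma_0$ and $\Gamma_1$. Exchanging one for the other on a light item changes the law of the data by $O(n^{-4})$ in total variation. The same holds after a common translation, since Lemma B.1 is uniform in the other scores.

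Now define the priors. Each item is independently *special* with probability $As/n$, and otherwise sits at the origin. A special item receives a uniform group $k\in[G']$, a uniform sign $\xi$, a parity $j$, and a position $u\sim\Gamma_j$. Its point is

$$
(10yk+u+\xi w,\ 10yk+u-\xi w).
$$

All scores lie in $[0,\kappa]$. The priors differ only in how parities are chosen.

Under the null prior, each group tosses one fair coin $b_k\in\{0,1\}$. Its items with $\xi=+1$ use parity $b_k$, and the others use $1-b_k$. Opposite signs in a group then have positions at least $2w$ apart, and different groups are ordered alike in both coordinates. Hence $U=0$.

Under the alternative prior, the parities are independent fair coins. For small $c_2$, the number of possible sites $(k,u)$ is at most $G'(16\log n+1)\le s$. Let $N_\pm$ count the items of each sign at a site. Signs are independent of sites, so

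$$
\mathbb E\sum_{\rm sites}|N_+-N_-|\le\sum_{\rm sites}\sqrt{\mathbb E(N_++N_-)}\le s\sqrt A.
$$

The number of special items is binomial with mean $As$. For large $A$, it follows that $\sum_{\rm sites}\min(N_+,N_-)\ge s$ with probability at least $0.9$. Opposite signs at one site form a pair with margin $2w$, so $U^\varepsilon\ge s$ on this event.

The probability that two heavy items are special and share a group is at most

$$
\frac1{G'}\Big(\frac{MN}d\cdot\frac{As}n\Big)^2.
$$

This is below $0.1$ when $N\le c\,dn\sqrt{G'}/s$. Condition on special items, groups and signs with no such pair. Replace the position law of each light special item by $\Gamma_0$, one item at a time. This changes each mixture by $O(n^{-3})$.

After the replacement the two priors coincide, because the heavy items have independent fair parities under both. The risk is therefore at least $0.8-O(n^{-3})>1/3$. Hence

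$$
N_{\rm off}\ge c\,\frac{dn\sqrt{G'}}s\ge\frac c{\log^{3/2}n}\cdot\frac{n\sqrt G}{s\varepsilon^2}.\qquad∎
$$
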